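\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\epsilon}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Wt}{\widetilde W}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Convergence Rates for Stochastic Optimization:\\
Tame Functions Do Not Need the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the best almost sure rate at which a global minimizer of a fixed function $J:\R^d\to\R$ can be found from noisy values of $J$ or of its gradient. The error at time $t$ may have bias $O(t^{-\gamma})$ and conditional variance $O(t^{2\delta})$. The standard guarantees close to $1/t$ rest on the Polyak--{\L}ojasiewicz (PL) condition, and they deteriorate as the minimum becomes more degenerate. We show that this deterioration can be avoided on every locally Lipschitz subanalytic function that attains its infimum. A single algorithm converges almost surely to a global minimizer, and the squared distance to the limit is $o(t^{-\lambda})$ for all $\lambda<\min\{1-2\delta,2\gamma\}$. This exponent is optimal even for strongly convex functions. No convexity, invexity or nondegeneracy is assumed. For real-analytic objectives we find the exact order of the optimality gap. With unbiased noise of bounded variance it is $(\log\log t)/t$ when gradients are measured, and $(\log t)^2(\log\log t)/t$ when only function values are measured. Smoothness cannot replace subanalyticity: on convex $C^\infty$ functions, no algorithm guarantees a gap exponent above $1/2$. The method also solves the root-finding problem of stochastic approximation without a stability assumption. The rates are asymptotic for each function, and cannot be made uniform over the class.
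\end{abstract}

\section{Introduction}\label{sec:intro}

Let $J:\R^d\to\R$ attain its infimum $J^*$, and suppose that a minimizer is to be located from noisy measurements. The usual tool is \textbf{Stochastic Gradient Descent (SGD)},
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\alpha_t h_{t+1}.
\end{equation}
Here $h_{t+1}$ is either a noisy measurement of $\nabla J(\theta_t)$, or a difference quotient formed from noisy values of $J$ as in \cite{KW}. The companion problem of solving $f(\theta)=0$ from noisy values of $f$ is the subject of \textbf{Stochastic Approximation (SA)} \cite{RM}.

Karandikar and Vidyasagar \cite{KV} analyze \eqref{eq:sgd} when $h_{t+1}$ has bias $O(t^{-\gamma})$ and conditional variance $O(t^{2\delta})$. Under a weak Kurdyka--{\L}ojasiewicz condition, called (KL$'$), they prove that $J(\theta_t)\to J^*$ almost surely, without a rate. Under (PL) they obtain the rate $o(t^{-\lambda})$ for $\lambda<\min\{1-2\delta,\gamma\}$. For difference quotients of order $k$ their exponent is $k/(k+2)$, and they observe that it tends to one with $k$.

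Two questions arise from this work. Is (PL) really needed for the fast rate, or is it needed only by the recursion \eqref{eq:sgd}? And when the order of the differences is unrestricted, what remains of the advantage of gradients over function values? We answer the first question for locally Lipschitz subanalytic functions, which are the main source of {\L}ojasiewicz inequalities in optimization: no such condition is needed. We answer the second for real-analytic functions: the advantage is a factor of exactly $(\log t)^2$.

The idea is as follows. Add to $J$ the penalty $\frac\eta2\nm{x-a}^2$, where the anchor $a$ is drawn at random. The penalized function turns out to lie within a factor $O(1/\eta)$ of a convex function, so its minimum can be computed accurately from noisy data. The penalty displaces the minimizer by a fractional power of $\eta$, which is far too much. However, the displacement is a convergent series in $\eta^{1/q}$ for some integer $q$. It can therefore be removed by extrapolation, using only values of $\eta$ that decay more slowly than every power of $t$.

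Section \ref{sec:contrib} lists the results. Sections \ref{sec:classical} and \ref{sec:review} recall earlier work and fix the model. Section \ref{sec:new} contains two deterministic theorems on which the upper bounds rest. Section \ref{sec:opt} treats optimization, including the lower bounds, and Section \ref{sec:SA} treats SA. Section \ref{sec:conc} lists open problems.

\section{Contributions of the Paper}\label{sec:contrib}

For $\gamma>0$ and $0\le\delta<1/2$, define
\begin{equation}\label{eq:rate}
\nu:=\min\{1-2\delta,\,2\gamma\},\qquad r_t:=t^{2\delta-1}\log\log t+t^{-2\gamma}.
\end{equation}
Unbiased noise of bounded variance corresponds to $\delta=0$ and $\gamma=1/2$. In that case $\nu=1$, and $r_t$ has order $(\log\log t)/t$. We call a function \emph{tame} if it is locally Lipschitz and subanalytic.
\begin{enumerate}
\item On every tame $J$ that attains its infimum, one algorithm converges almost surely to a \emph{global} minimizer $\theta^*$, and $\nm{\theta_t-\theta^*}^2=o(t^{-\lambda})$ for all $\lambda<\nu$ (Theorem \ref{thm:tame}). If $\nabla J$ is locally Lipschitz, the same rate holds for $J(\theta_t)-J^*$. Noisy function values suffice, and the algorithm knows only $d$. The function may have spurious local minima, degenerate minimizers, or a singular continuum of minimizers.
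\item If $J$ is real-analytic, then $J(\theta_t)-J^*$ can be made $O(r_t)$ with gradients, and $O((\log t)^2r_t)$ with function values (Theorem \ref{thm:analytic}).
\item Neither order can be improved by any algorithm, even on strongly convex analytic functions (Theorem \ref{thm:lower}). The lower bound holds almost surely for one fixed function, so it is of the same type as the upper bound. Thus, among analytic functions, strong convexity does not improve the optimal almost sure rate at all.
\item For convex $C^\infty$ functions satisfying (KL$'$), no algorithm guarantees an exponent above $1/2$ for $J(\theta_t)-J^*$, or any positive exponent for $\nm{\theta_t-\theta^*}$ (Theorem \ref{thm:smooth}).
\item The upper bounds carry over to every tame equation $f(\theta)=0$ that has a solution (Theorem \ref{thm:SA}).
\end{enumerate}
These are results about what the measurements make possible. The algorithms are not of the form \eqref{eq:sgd}, and they contain a search whose cost is exponential in $d$. The time at which the rate sets in depends on $J$ and may be very large.

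\section{Classical Results on Differences and Averages}\label{sec:classical}

Kiefer and Wolfowitz \cite{KW} estimated the gradient by central differences with shrinking increments. Fabian \cite{Fabian} accelerated their method with differences of higher order. For a strongly convex function with $k$ bounded derivatives the resulting rate is $t^{-(k-1)/k}$, and it is minimax optimal \cite{Chen,PT}. It extends to (PL) functions \cite{ACPT}, and its dependence on $d$ is studied in \cite{Zhang,Loginov}. In nonparametric estimation, analyticity is known to give the parametric rate up to logarithms \cite{GLT}.

We use three classical tools. The first is \textbf{Richardson extrapolation}. Put $\omega_l:=(-1)^{l+1}\binom kl$, so that $\sum_{l=1}^k|\omega_l|\le2^k$. If $\Phi\in C^k[0,kc]$, then
\begin{equation}\label{eq:rich}
\Big|\Phi(0)-\sum_{l=1}^k\omega_l\Phi(lc)\Big|\le c^k\max_{[0,kc]}|\Phi^{(k)}|,
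\end{equation}
because the left side is the absolute value of a $k$-th forward difference.

The second is the \textbf{interpolation formula of M.\ Riesz} \cite{Riesz}. For $1\le l\le2n$, let $\phi_l:=(2l-1)\pi/(2n)$ and $p_l:=[2n\sin(\phi_l/2)]^{-2}$. Every trigonometric polynomial $T$ of degree at most $n$ satisfies
\[
T'(0)=n\sum_{l=1}^{2n}(-1)^{l+1}p_lT(\phi_l).
\]
The choice $T(\phi)=\sin n\phi$ shows that $\sum_lp_l=1$. Let the random pair $(\zeta,u)$ equal $((-1)^{l+1},\sin\phi_l)$ with probability $p_l$. Taking $T(\phi)=Q(\sin\phi)$ gives
\begin{equation}\label{eq:riesz}
n\,E[\zeta\,Q(u)]=Q'(0)\quad\text{for every polynomial $Q$ of degree at most $n$.}
\end{equation}
For $n=1$ this is the central difference.

The third is the \textbf{median of means} \cite{NY}, which we need for dependent data.

\begin{lemma}\label{lem:mom}
Let $Y_1,\dots,Y_{gB}$ be adapted to a filtration $\{\mathcal H_j\}$. Suppose that $v,\mu,\sigma$ are $\mathcal H_0$-measurable and that, given $\mathcal H_{j-1}$, the variable $Y_j$ has mean within $\mu$ of $v$ and variance at most $\sigma^2$. Let $\hat v$ be a median of the averages of $g$ consecutive blocks of length $B$. Then
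\begin{equation}\label{eq:mom}
|\hat v-v|\le\mu+4\sigma/\sqrt B
\end{equation}
with probability at least $1-2^{-g}$.
\end{lemma}

\begin{proof}
Martingale differences are orthogonal. By Chebyshev's inequality, each block average violates the bound in \eqref{eq:mom} with probability at most $1/16$, conditionally on the past. If the median violates it, so do at least $g/2$ of the averages. This has probability at most $2^g16^{-g/2}=2^{-g}$.
\end{proof}

\section{Review of Rates for Nonconvex Optimization}\label{sec:review}

\subsection{Preliminaries}

Norms are Euclidean unless indicated otherwise, and $e_i$ is the $i$-th unit vector. At time $t=0,1,\dots$, an \emph{algorithm} draws a random seed, independent of the past. It then chooses a \emph{query} $x_t$ and a \emph{guess} $\theta_t$, as measurable functions of its seeds and of the earlier measurements. It receives
\[
y_{t+1}=F(x_t)+\xi_{t+1}.
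\]
We consider three types of measurements.
\begin{enumerate}
\item[(V)] $F=J$, and $J$ is to be minimized.
\item[(G)] $F=\nabla J$, and $J$ is to be minimized. In this case we always assume that $J$ is $C^1$ and that $\nm{\nabla J}$ grows at most polynomially.
\item[(R)] $F=f:\R^d\to\R^d$, and a zero of $f$ is to be found.
\end{enumerate}
Let $\F_t$ be generated by the seeds and measurements up to time $t$. Write $E_t$ and $CV_t$ for the conditional mean and total variance given $\F_t$. The standing assumptions are that, for some unknown constants $M$ and $p$,
\begin{enumerate}
\item[(N1)] $\nm{E_t(\xi_{t+1})}\le M(t+1)^{-\gamma}(1+\nm{x_t})^p$,
\item[(N2)] $CV_t(\xi_{t+1})\le M^2(t+1)^{2\delta}(1+\nm{x_t})^{2p}$.
\end{enumerate}
In \cite{KV} the maps $\nabla J$ and $f$ are globally Lipschitz, so the noise hypotheses of the rate theorems there are covered by $p=1$. As in that paper, $O(\cdot)$ and $o(\cdot)$ are understood along almost every sample path. The implied constants may depend on the function, the noise and the path.

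\subsection{Classes of Functions}

A $C^1$ function $J$ satisfies (PL) if $\nm{\nabla J}^2\ge K(J-J^*)$ for some $K>0$. It satisfies (KL$'$) if $\nm{\nabla J}\ge\psi(J-J^*)$, where $\psi$ is bounded away from zero on compact subsets of $(0,\infty)$. Each condition forces all stationary points to be global minimizers. The class that we use imposes no such restriction.

A subset of $\R^m$ is \emph{semianalytic} if near each point of $\R^m$ it is a finite union of sets defined by finitely many analytic equations and inequalities. It is \emph{subanalytic} if near each point of $\R^m$ it is a projection of a bounded semianalytic set.

\begin{definition}
A map on $\R^d$ is \textbf{tame} if it is locally Lipschitz and its graph is subanalytic.
\end{definition}

Real-analytic maps and locally Lipschitz semialgebraic maps are tame. Sums, products, compositions, maxima and minima of tame functions are tame. In particular, the squared or logistic training loss of a feedforward network with ReLU or analytic activations is tame.

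Bounded subanalytic sets belong to the o-minimal structure of globally subanalytic sets \cite{DM}. Hence a set defined from them by polynomial inequalities, Boolean operations and quantifiers is again subanalytic. Apart from this, we need only Puiseux's theorem with parameters, which is due to Paw{\l}ucki \cite{Paw}. The form below also follows from the preparation theorem of \cite{LR}.

\begin{lemma}\label{lem:puiseux}
Let $U\subset\R^d$ be a bounded open cube, and let $W:U\times(0,1)\to\R$ be a bounded function whose graph is subanalytic in $\R^{d+2}$. For Lebesgue-almost every $a\in U$ there are an integer $q\ge1$ and a function $\Wt$, real-analytic near $(a,0)\in\R^{d+1}$, such that $W(b,s^q)=\Wt(b,s)$ for all $(b,s)$ near $(a,0)$ with $s>0$.
\end{lemma}

\subsection{Uniform and Pointwise Bounds on the Rate}\label{ssec:rates}

A $C^1$ tame function satisfies $\nm{\nabla J}\ge c(J-J^*)^\vartheta$ near each global minimizer, for some $\vartheta\in[1/2,1)$ \cite{BDL}. Inequalities of this kind imply that bounded SGD iterates converge to a stationary point, for suitable step sizes \cite{Tadic,DK}. When the inequality holds globally and $\nabla J$ is Lipschitz, SGD with unbiased noise has the rate $t^{-1/(4\vartheta-1)}$ in expectation \cite{Fontaine,Fatkhullin}, and nearly this rate almost surely \cite{Weissmann}. Worst-case lower bounds for such classes are given in \cite{Masiha}. The exponent equals one only in the (PL) case $\vartheta=1/2$. For global minimization of smooth functions from noisy values, the local minimax rates of \cite{WBS} are no faster than $t^{-1/2}$.

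A worst-case bound allows the function to change with the horizon. In that sense $t^{-1/2}$ cannot be beaten even for analytic functions on $\R$. Indeed, the two functions $(\theta^2-1)^2\pm t^{-1/2}\sin\theta$ cannot be told apart reliably by $t$ measurements with Gaussian noise, and every point has a gap of at least $t^{-1/2}\sin1$ for one of them. Almost sure rates, such as those of \cite{KV}, concern one function as $t\to\infty$, and this example does not constrain them. A similar difference between pointwise and minimax rates is known for finite mixtures \cite{HK}. There the model is finite-dimensional, whereas here it is not.

\section{Two New Theorems on Tame Functions}\label{sec:new}

This section involves no probability. Let $\ell:\R^d\to\R$ be tame, and suppose that it attains its infimum $\ell^*$ on the set $S$. For $b\in\R^d$ and $0<\eta<1$, define the scaled Moreau envelope and the excess over it by
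\begin{align}
V(b,\eta)&:=\min_x\Big[\frac{\ell(x)}\eta+\frac12\nm{x-b}^2\Big],\qquad W(b,\eta):=V(b,\eta)-\frac{\ell^*}\eta,\label{eq:V}\\
h_{b,\eta}(x)&:=\frac{\ell(x)}\eta+\frac12\nm{x-b}^2-V(b,\eta)\ \ge0.\notag
\end{align}
Generic perturbations of tame problems are known to be well conditioned \cite{DIL}. The first theorem gives a global form of this principle, with explicit dependence on $\eta$.

\begin{theorem}\label{thm:structure}
For almost every $a\in\R^d$ there are positive integers $q,R_0$ and constants $\rho\in(0,1/3)$, $C_0\ge3$ with the following properties.
\begin{enumerate}
\item There is a holomorphic function $\Wt$ on the complex polydisc $\{\nm{b-a}_\infty<3\rho,\ |s|<3\rho\}$, with $|\Wt|\le C_0$, such that $W(b,s^q)=\Wt(b,s)$ at the real points with $s>0$. Moreover,
\begin{equation}\label{eq:star}
\theta^*:=a-\nabla_b\Wt(a,0)
\end{equation}
is a point of $S$ nearest to $a$.
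\item Whenever $\nm{b-a}\le\rho$ and $0<\eta\le\rho^q$, there is a convex $1$-Lipschitz function $N\ge0$, vanishing somewhere in $[-R_0,R_0]^d$, such that
\begin{equation}\label{eq:sandwich}
N\le h_{b,\eta}\le\frac{C_0}{\eta}\,N\quad\text{on }[-R_0,R_0]^d.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Comparison with a point of $S$ nearest to $b$ gives $0\le W(b,\eta)\le\frac12\dist(b,S)^2$. Consequently every minimizer $x$ in \eqref{eq:V} satisfies
\begin{equation}\label{eq:apriori}
\nm{x-b}\le\dist(b,S),\qquad\ell(x)-\ell^*\le\frac\eta2\dist(b,S)^2.
\end{equation}
When $b$ ranges over a bounded cube $U$, the minimum may therefore be taken over one compact cube. So $W$ is bounded on $U\times(0,1)$, and its graph there is subanalytic. Apply Lemma \ref{lem:puiseux} to cubes exhausting $\R^d$. For almost every $a$ this gives $q$ and $\Wt$, and the power series of $\Wt$ converges and is bounded on a small polydisc. This fixes $\rho$.

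Let $\nm{b-a}<3\rho$ and $\eta\le\rho^q$, so that $W(\cdot,\eta)$ is differentiable at $b$. If $x$ is a minimizer in \eqref{eq:V}, the nonnegative function $b'\mapsto h_{b',\eta}(x)$ vanishes at $b$, and so does its gradient. Hence the minimizer is unique and equals
\begin{equation}\label{eq:prox}
P(b,\eta):=b-\nabla_bW(b,\eta).
\end{equation}
As $\eta\to0$, the point $P(a,\eta)$ tends to $\theta^*$. Item 1 now follows from \eqref{eq:apriori}.

For Item 2, use \eqref{eq:apriori} to choose $R_0$ so that the cube $[-R_0,R_0]^d$ contains all the points \eqref{eq:prox}. Fix $b$ and $\eta$ as in the statement, and drop $\eta$ from the notation. For $\nm v\le\rho$, define
\[
A(v,x):=h_b(x)-h_{b+v}(x)=\IP v{x-b}-\tfrac12\nm v^2+W(b+v)-W(b),
\]
and put $N(x):=\max_{\nm v\le\rho}A(v,x)$. Each $A(v,\cdot)$ is affine with slope $v$, so $N$ is convex and $1$-Lipschitz. Since $A(0,x)=0$ and $h_{b+v}\ge0$, we have $0\le N\le h_b$. In particular, $N(P(b))=0$.

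Now fix $x$ in the cube. Let $v$ attain the maximum defining $N(x)$, and put $x':=P(b+v)$. By \eqref{eq:prox}, $\nabla_vA(v,x)=x-x'$. The first-order condition for a maximum over the ball gives $\IP v{x-x'}=\rho\nm{x-x'}$. Since $h_{b+v}(x')=0$, we obtain
\[
N(x)=A(v,x')+\IP v{x-x'}=h_b(x')+\rho\nm{x-x'}.
\]
On the cube, $h_b$ is Lipschitz with constant $C/\eta$, where $C\ge1$ does not depend on $b$ or $\eta$. Therefore
\[
h_b(x)\le h_b(x')+\frac C\eta\nm{x-x'}\le\frac C{\rho\eta}N(x).
\]
Enlarging $C_0$ gives \eqref{eq:sandwich}.
\end{proof}

The minimum of a function that is comparable to a convex one can be found by the following \textbf{nested search}. It has integer parameters $R,m,n$, and it uses a device that returns a number when given a point of $[-R,R]^d$.

For $d=1$, start from $I=[-R,R]$ and perform $2n$ rounds. In each round, call the device at the $m+1$ equally spaced points of $I$, including its ends. Let $u_1$ be the first point with the smallest answer, and replace $I$ by $I\cap[u_1-|I|/4,\,u_1+|I|/4]$. At the end, return the smallest answer seen. For $d>1$, run the one-dimensional search in the first coordinate, and answer each of its calls by the $(d-1)$-dimensional search on the corresponding slice. The total number of calls is $(2n(m+1))^d$, and the output is one of the answers.

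\begin{lemma}\label{lem:search}
Let $n\ge4$ and $R\le n$. Let $N$ be convex and $1$-Lipschitz on $[-R,R]^d$, with $\min N\ge2^{-n}$. Suppose there are constants $y_*$ and $\kappa$ such that every answer $Y$ given at a point $x$ satisfies
\[
N(x)\le Y-y_*\le\kappa N(x).
\]
If $m\ge2^{d+2}\kappa$, the output $\hat Y$ satisfies $\min N\le\hat Y-y_*\le2^d\kappa\min N$.
\end{lemma}

\begin{proof}
The lower bound is clear. Let $d=1$, and let $u_0$ minimize $N$. The interval used in the last round has length at most $4n2^{-2n}\le2^{-n}$. If it contains $u_0$, then $N\le2N(u_0)$ on it, and the claim follows.

Otherwise there is a round in which $u_0\in I$ but $|u_1-u_0|>|I|/4$. Some grid point $u'$ between $u_0$ and $u_1$ is within $|I|/m$ of $u_0$. By convexity, $N(u')\le N(u_0)+(4/m)N(u_1)$. The answer $Y_1$ at $u_1$ is no larger than the answer at $u'$, so
\[
Y_1-y_*\le\kappa N(u')\le\kappa N(u_0)+\frac{4\kappa}m(Y_1-y_*).
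\]
As $m\ge8\kappa$, this gives $Y_1-y_*\le2\kappa N(u_0)$.

For $d>1$, let $N_1$ be the minimum of $N$ over the last $d-1$ coordinates. It is convex and $1$-Lipschitz. By induction, the inner search is a device that satisfies the hypothesis for $N_1$, with $2^{d-1}\kappa$ in place of $\kappa$. The case $d=1$ then applies.
\end{proof}

We can now define the \textbf{extrapolated point} $z_n$. The construction depends only on $d$, the anchor $a$, and an integer $n\ge4$. It uses approximate values $\hat\ell(x)$ of $\ell$. Let $q_n$ be the largest factorial not exceeding $\log_2n$, and put
\[
k:=\lceil\sqrt n\,\rceil,\qquad s_l:=l\,4^{-k},\qquad\eta_l:=s_l^{q_n}\quad(1\le l\le k).
\]
For a pair $(b,\eta)$, run the nested search on $x\mapsto\hat\ell(x)/\eta+\frac12\nm{x-b}^2$ with $m=\lceil n/\eta\rceil$, once for each $R=1,\dots,n$. Let $\hat V(b,\eta)$ be the smallest output. Then $z_n$ is the projection onto $[-n,n]^d$ of the vector with coordinates
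\begin{equation}\label{eq:zn}
a_i-\sum_{l=1}^k\omega_l\,\frac{\hat V(a+s_le_i,\eta_l)-\hat V(a,\eta_l)}{s_l},\qquad1\le i\le d.
\end{equation}
Thus Kiefer--Wolfowitz differences are applied to the envelope, and the increment and the penalty are extrapolated to zero together. The number of evaluations of $\ell$ is fixed in advance. Since $1/\eta_l\le4^{kq_n}$, this number is $2^{O(\sqrt n\log n)}$. All such factors are eventually dominated by
\[
\Lambda_n:=2^{n^{2/3}}.
\]

\begin{theorem}\label{thm:extrap}
Let $a$ and $\theta^*$ be as in Theorem \ref{thm:structure}. There is an $n_1$ such that the following holds for all $n\ge n_1$ and $\e\ge2^{-n}$. If every evaluation of $\ell$ has error at most $\e$, then
\[
\nm{z_n-\theta^*}\le\Lambda_n\e.
\]
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item Take $\e=2^{-n}$. A global minimizer is then found to accuracy $\e^{1-o(1)}$, from $\e^{-o(1)}$ function values with arbitrary errors of size $\e$. The degeneracy of the minimum affects only $n_1$.
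\item Extrapolation in a fractional power of a path parameter is used to compute singular solutions of analytic systems in \cite{MSW}. Richardson extrapolation in a regularization parameter is studied in \cite{Bach}. We borrow both ideas.
\end{enumerate}

\begin{proof}
Take $n$ so large that $q$ divides $q_n$, $s_k\le\rho$, and $n\ge\max\{R_0,2^{d+2}C_0\}$. Item 2 of Theorem \ref{thm:structure} then applies to every pair $(b,\eta)$ in \eqref{eq:zn}.

Fix such a pair, and put $\e':=\e/\eta$, $\kappa:=C_0/\eta$ and $y_*:=V(b,\eta)-2\e'$. Every answer $Y$ at a point $x$ satisfies
\[
h_{b,\eta}(x)+\e'\le Y-y_*\le h_{b,\eta}(x)+3\e'.
\]
The left inequality gives $\hat V\ge V-\e'$, whichever cube produced $\hat V$. On the cube with $R=R_0$, \eqref{eq:sandwich} and $\kappa\ge3$ show that Lemma \ref{lem:search} applies to $N+\e'$, whose minimum is $\e'$. Hence
\begin{equation}\label{eq:Verr}
|\hat V(b,\eta)-V(b,\eta)|\le2^dC_0\,\e/\eta^2.
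\end{equation}
Replacing $\hat V$ by $V$ therefore changes \eqref{eq:zn} by at most
\[
2^k\cdot2\cdot4^k\cdot2^dC_0\,4^{2kq_n}\e=2^{O(\sqrt n\log n)}\e.
\]

Next put $j:=q_n/q$ and
\[
\Phi_i(s):=\frac{\Wt(a+se_i,s^j)-\Wt(a,s^j)}s.
\]
The numerator is holomorphic for $|s|<3\rho$, is bounded by $2C_0$, and vanishes at zero. By the Schwarz lemma, $\Phi_i$ is holomorphic there and $|\Phi_i|\le C_0/\rho$, uniformly in $j$. Also $\Phi_i(0)=a_i-\theta_i^*$ by \eqref{eq:star}. The constant $\ell^*/\eta_l$ cancels in the $l$-th difference quotient of $V$, so that quotient equals $\Phi_i(s_l)$. By \eqref{eq:rich} and Cauchy's estimate,
\[
\Big|\Phi_i(0)-\sum_{l=1}^k\omega_l\Phi_i(s_l)\Big|\le\frac{C_0}\rho\,k!\,\rho^{-k}4^{-k^2}\le2^{-k^2}\le\e
\]
for large $n$. Add the two errors over the $d$ coordinates. Since $\theta^*\in[-n,n]^d$, the final projection does not increase the distance to $\theta^*$.
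\end{proof}

\section{Optimal Rates for Stochastic Optimization}\label{sec:opt}

\subsection{Tame Objectives}

\begin{theorem}\label{thm:tame}
For each of (V) and (G) there is an algorithm, depending only on $d$, with the following property. Suppose that $J$ is tame and attains its infimum, and that (N1) and (N2) hold. Then, almost surely:
\begin{enumerate}
\item $\theta_t$ converges to a global minimizer $\theta^*$, and $\nm{\theta_t-\theta^*}^2=o(t^{-\lambda})$ for every $\lambda<\nu$.
\item If $J$ has a locally Lipschitz gradient, then $J(\theta_t)-J^*$ and $\nm{\nabla J(\theta_t)}^2$ are also $o(t^{-\lambda})$ for every $\lambda<\nu$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item For tame functions, the exponent $\nu$ is at least as large as the one obtained in \cite{KV} under (PL), and it is larger when the bias dominates.
\item A flatter minimum now gives a faster rate for the gap. Let $J(\theta)=(\theta-\theta^*)^4g(\theta)$ on $\R$, with $g$ an unknown positive analytic function, and let $\nu=1$. Here $\vartheta=3/4$, for which the formula in Section \ref{ssec:rates} gives $t^{-1/2}$. Item 1 gives $J(\theta_t)=o(t^{-\lambda})$ for every $\lambda<2$.
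\end{enumerate}

\begin{proof}
At time zero, draw the anchor $a$ from the standard Gaussian distribution. In case (V), let $\ell:=J$. A \emph{sample} of $\ell(x)$ is then a measurement at $x$. In case (G), let $\ell:=J-J(0)$. A sample of $\ell(x)$ is then $\IP yx$, where $y$ is a measurement at $Ux$ and $U$ is a fresh uniform variable on $[0,1]$. Note that $E\IP{\nabla J(Ux)}x=\ell(x)$.

\emph{Epoch $n$} consists of the times $2^n\le t<2^{n+1}$. Put
\[
\e_n:=\sqrt{r_{2^n}}\asymp2^{-n\gamma}+2^{n(\delta-1/2)}\sqrt{\log n}.
\]
A \emph{coarse estimate} in epoch $n$ is a median of means with $n$ blocks of length $\lfloor2^{n-1}/(n\Lambda_n)\rfloor$. The first half of the epoch has room for $\lfloor\Lambda_n\rfloor$ such estimates. For $n\ge n_0(d)$ this is enough to compute $z_n$, with coarse estimates as the values $\hat\ell(x)$. The algorithm does so, and sets $\theta_t:=z_n$ throughout epoch $n+1$. Queries and guesses that have not been specified are set to zero.

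We apply Lemma \ref{lem:mom}, conditioning at each step on the history before the new seed is drawn. If $\nm x_\infty\le2n$, a sample of $\ell(x)$ in epoch $n$ has bias at most $n^C2^{-n\gamma}$ and standard deviation at most $n^C2^{n\delta}$, for a constant $C$. This follows from (N1) and (N2) and, in case (G), from the growth bound on $\nabla J$. The same is true of a direct measurement of a component of $F(x)$. Since $\sum_n\Lambda_n2^{-n}<\infty$, the Borel--Cantelli lemma shows that almost surely, for all large $n$, every coarse estimate made in epoch $n$ has error at most
\begin{equation}\label{eq:coarse}
n^C\Big(2^{-n\gamma}+8\cdot2^{n(\delta-1/2)}\sqrt{n\Lambda_n}\Big)\le\Lambda_n\e_n/d.
\end{equation}
Almost surely, $a$ is not exceptional in Theorem \ref{thm:structure}. So Theorem \ref{thm:extrap} gives
\begin{equation}\label{eq:pilot}
\nm{z_n-\theta^*}\le\Lambda_n^2\e_n=2^{-n\nu/2+o(n)}\quad\text{for all large }n.
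\end{equation}
This proves Item 1. Item 2 follows because $\nabla J(\theta^*)=0$.
\end{proof}

\noindent\textbf{Remark.} In case (G), if $J$ is also convex and $\nabla J$ is $L$-Lipschitz, the nested search can be replaced by SGD with weight decay. Iterate
\[
x\leftarrow x-n^{-1}\big[\widehat{\nabla J}(x)+\eta_l(x-a)\big],
\]
using coarse gradient estimates and projecting onto $[-n,n]^d$. For $n\ge L+1$ the exact map is a contraction with factor $1-\eta_l/n$ and fixed point $P(a,\eta_l)$. After $\lceil n^3/\eta_l\rceil$ steps the iterate $\hat P_l$ is therefore within $O(\Lambda_n\e_n/\eta_l)$ of that point. By \eqref{eq:prox}, $s\mapsto P(a,s^{q_n})$ extends to a holomorphic map on $|s|<3\rho$, bounded uniformly in $n$, with value $\theta^*$ at zero. So \eqref{eq:rich} shows that $\sum_l\omega_l\hat P_l$ attains the rate of Theorem \ref{thm:tame}. The number of gradient steps per epoch does not depend on $d$.

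\subsection{Analytic Objectives}

For analytic functions, one more step per epoch removes the loss $2^{o(n)}$ from the optimality gap.

\begin{theorem}\label{thm:analytic}
For each of (V) and (G) there is an algorithm, depending only on $d,\gamma,\delta$, with the following property. Suppose that $J$ is real-analytic and attains its infimum, and that (N1) and (N2) hold. Then the conclusions of Theorem \ref{thm:tame} hold and, almost surely,
\[
J(\theta_t)-J^*+\nm{\nabla J(\theta_t)}^2=
\begin{cases}
O\big((\log t)^2\,r_t\big)&\text{in case (V)},\\
O(r_t)&\text{in case (G)}.
\end{cases}
\]
\end{theorem}

\noindent\textbf{Remark.} In case (V), the increment selected for the final gradient estimate stays bounded away from zero. The bias is controlled by letting the order of the differences grow like $\log t$.

\begin{proof}
Write $f:=\nabla J$ and $H:=Df(\theta^*)$. Put $\tau_n:=n\e_n$ in case (V), and $\tau_n:=\e_n$ in case (G). Compute $z_n$ as before, so that \eqref{eq:pilot} holds. We use repeatedly that $\Lambda_n^C\e_n\to0$ for every constant $C$.

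\emph{Step 1: a rough Jacobian.} Estimate $Df(z_n)$ by forward differences with increment $\Lambda_n^{-2}$. Use second differences of $J$ in case (V), and first differences of $f$ in case (G). This takes $O(d^2)$ further coarse estimates, which fit into the first half of the epoch. By Taylor's theorem, \eqref{eq:coarse} and \eqref{eq:pilot}, the result satisfies
\begin{equation}\label{eq:H}
\nm{\hat H-H}=O(\Lambda_n^{-2}+\Lambda_n^5\e_n)=O(\Lambda_n^{-2}).
\end{equation}

\emph{Step 2: an accurate value of $f(z_n)$.} In the second half of the epoch we construct $\hat f$ with
\begin{equation}\label{eq:f}
\nm{\hat f-f(z_n)}=O(\tau_n).
\end{equation}
We use at most $dn$ medians of means, each with $g:=\lceil3\log_2n\rceil$ blocks. Since $\sum_ndn\cdot n^{-3}<\infty$, almost surely all of them obey \eqref{eq:mom} for large $n$.

In case (G), estimate each component of $f(z_n)$ directly, with blocks of length $\lfloor2^{n-1}/(dg)\rfloor$. As $\{z_n\}$ is bounded, the error is $O(2^{-n\gamma}+2^{n(\delta-1/2)}\sqrt g)=O(\e_n)$.

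In case (V) the radius of analyticity is unknown, so we try the increments $1/j$ for $j=1,\dots,n$. To sample the $i$-th partial derivative, draw $(\zeta,u)$ as in \eqref{eq:riesz}, measure $J$ at $z_n+(u/j)e_i$, and multiply the measurement by $nj\zeta$. Let $\hat f_j$ be the vector of medians of means with block length $\lfloor2^n/(4dj^2g)\rfloor$. Since $\sum_jj^{-2}<2$, at most $2^{n-1}$ measurements are used.

Each sample has conditional standard deviation $O(nj2^{n\delta})$. The function $J$ has a bounded holomorphic extension near $\theta^*$. So there is a $j_1$ such that, for $j\ge j_1$ and large $n$, the function $u\mapsto J(z_n+(u/j)e_i)$ differs on $[-1,1]$ from its Taylor polynomial of degree $n$ by $O(2^{-n})$. By \eqref{eq:riesz} and (N1), the bias of a sample is $O(nj(2^{-n}+2^{-n\gamma}))$. Hence \eqref{eq:mom} gives $\nm{\hat f_j-f(z_n)}\le Cj^2\tau_n$ for $j_1\le j\le n$, with $C$ independent of $j$ and $n$. Thus there is a $j_0$ such that, for all large $n$,
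\[
\nm{\hat f_j-f(z_n)}\le j^3\tau_n\qquad(j_0\le j\le n).
\]
Following Lepski \cite{Lepski}, let $\hat\jmath$ be the least $j$ such that $\nm{\hat f_j-\hat f_l}\le2l^3\tau_n$ for all $l\in[j,n]$, and put $\hat f:=\hat f_{\hat\jmath}$. The index $j_0$ passes this test, so $\hat\jmath\le j_0$. Comparison with $\hat f_{j_0}$ gives $\nm{\hat f-f(z_n)}\le3j_0^3\tau_n$, which is \eqref{eq:f}.

\emph{Step 3: a damped Newton step.} Let $v_n$ minimize
\[
\nm{\hat f+\hat Hv}^2+\Lambda_n^{-4}\nm v^2,
\]
and set $\theta_t:=z_n+v_n$ throughout epoch $n+1$. Write $w:=z_n-\theta^*$. Since $f(z_n)=Hw+O(\nm w^2)$, \eqref{eq:pilot} and \eqref{eq:f} give $\hat f=Hw+O(\tau_n)$. By \eqref{eq:pilot} and \eqref{eq:H}, the displayed expression is $O(\tau_n^2)$ at $v=-w$. Therefore
\[
\nm{\hat f+\hat Hv_n}=O(\tau_n),\qquad\nm{v_n}=O(\Lambda_n^2\tau_n).
\]
The new error $w':=w+v_n$ satisfies $\nm{w'}=O(\Lambda_n^2\tau_n)$, which preserves the conclusions of Theorem \ref{thm:tame}. Furthermore,
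\[
Hw'=(Hw-\hat f)+(\hat f+\hat Hv_n)+(H-\hat H)v_n=O(\tau_n).
\]
It follows that
\begin{equation}\label{eq:resid}
f(\theta^*+w')=Hw'+O(\nm{w'}^2)=O(\tau_n).
\end{equation}
Finally, $H$ is symmetric, so $\IP{w'}{Hw'}=\IP{Hw'}{H^+Hw'}$, where $H^+$ is the pseudoinverse. Hence
\[
J(\theta^*+w')-J^*=\tfrac12\IP{w'}{Hw'}+O(\nm{w'}^3)=O(\tau_n^2).
\]
In epoch $n+1$ we have $\log t\asymp n$ and $r_t\asymp\e_n^2$, and the theorem follows.
\end{proof}

\subsection{Lower Bounds}

A lower bound for almost sure rates needs one function that is difficult at infinitely many times. We encode an infinite sequence of signs in the position of the minimizer, and show that every algorithm misreads infinitely many of them. The necessity of an iterated logarithm in sequential problems goes back to Farrell \cite{Farrell}.

Give $\{-1,1\}^{\mathbb N}$ the uniform product measure, and let $\beta^{(i)}$ denote $\beta$ with its $i$-th sign reversed. Consider measurements
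\[
y_{t+1}=F_{\beta,t}(x_t)+\sigma_tZ_{t+1},
\]
where the $Z_t$ are independent standard Gaussian vectors, $\sigma_t>0$ is deterministic, and $F_{\beta,t}(x)$ is measurable in $(\beta,x)$. Let $\theta_{t,1}$ denote the first coordinate of $\theta_t$.

\begin{lemma}\label{lem:signs}
Let $t_1\le t_2\le\cdots$ be deterministic times, and let $w_{i-1}$ be a real function of $\beta_1,\dots,\beta_{i-1}$. Suppose that there are numbers $I_i$ with
\[
\sum_{t<t_i}\sigma_t^{-2}\sup_{\beta,x}\nm{F_{\beta,t}(x)-F_{\beta^{(i)},t}(x)}^2\le I_i,\qquad\sum_ie^{-I_i}=\infty.
\]
Then, for every algorithm and almost every $\beta$, almost surely
\begin{equation}\label{eq:wrong}
\beta_i(\theta_{t_i,1}-w_{i-1})\le0\quad\text{for infinitely many }i.
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat\beta_i:=1$ if $\theta_{t_i,1}>w_{i-1}$, and $\hat\beta_i:=-1$ otherwise. Call $i$ a mistake if $\hat\beta_i\ne\beta_i$. A mistake implies the inequality in \eqref{eq:wrong}. Fix $i_0$. Under the joint law of $\beta$ and the history, let $\pi$ be the probability that no $i\ge i_0$ is a mistake, and let $\pi_i$ be the probability that $i$ is the first mistake from $i_0$ onward. It suffices to prove that $\pi=0$.

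Let $P_\beta$ be the law of the history given $\beta$. Let $A_{\beta,i}\in\F_{t_i}$ be the event that none of $i_0,\dots,i$ is a mistake for $\beta$. The sequence $\beta^{(i)}$ has the same thresholds up to $w_{i-1}$. So, for $\beta^{(i)}$, the same event says that $i$ is the first mistake from $i_0$ onward.

On $\F_{t_i}$, the density of $P_\beta$ with respect to $P_{\beta^{(i)}}$ is
\[
\prod_{t<t_i}\exp\big(\IP{v_t}{Z_{t+1}}-\tfrac12\nm{v_t}^2\big),\qquad v_t:=\sigma_t^{-1}\big[F_{\beta,t}(x_t)-F_{\beta^{(i)},t}(x_t)\big].
\]
By successive conditioning, its second moment is at most $e^{I_i}$. The Cauchy--Schwarz inequality gives $P_\beta(A_{\beta,i})^2\le e^{I_i}P_{\beta^{(i)}}(A_{\beta,i})$. Average over $\beta$, using Jensen's inequality and the invariance of the measure under a sign change. The result is $\pi^2e^{-I_i}\le\pi_i$. Since $\sum_i\pi_i\le1$, we must have $\pi=0$.
\end{proof}

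\begin{theorem}\label{thm:lower}
There is a constant $c=c(\gamma,\delta)>0$ with the following property. For every algorithm for (V), there are a real-analytic $J$ with $\frac12I\preceq\nabla^2J\preceq\frac32I$, and errors satisfying (N1) and (N2) with $p=0$, such that almost surely
\[
\limsup_{t\to\infty}\frac{\nm{\nabla J(\theta_t)}^2}{(\log t)^2\,r_t}\ge c.
\]
The same statement holds for (G), with denominator $r_t$.
\end{theorem}

\noindent\textbf{Remark.} For these functions, $J-J^*\ge\frac13\nm{\nabla J}^2$ and $\nm{\theta-\theta^*}\ge\frac23\nm{\nabla J(\theta)}$. So the exponent in Theorem \ref{thm:tame} and both orders in Theorem \ref{thm:analytic} are optimal.

\begin{proof}
Put $\varphi_0(s):=s^2/2$. Define recursively
\[
w_{i-1}:=\arg\min\varphi_{i-1},\qquad\varphi_i(s):=\varphi_{i-1}(s)-\beta_i10^{-i}\sin\big(i(s-w_{i-1})\big).
\]
Since $\sum_ii^210^{-i}<1/2$, all these functions and their limit $\varphi$ have second derivative in $[1/2,3/2]$. The series converges locally uniformly in the strip $|\operatorname{Im}s|<\log10$, so $\varphi$ is analytic. Let
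\begin{equation}\label{eq:Jbeta}
J_\beta(x):=\varphi(x_1)+\tfrac12(x_2^2+\dots+x_d^2).
\end{equation}
We have $\sum_{l>i}l10^{-l}\le\frac12i10^{-i}$, and therefore $\beta_i\varphi'(w_{i-1})\le-\frac12i10^{-i}$. As $\varphi'$ is increasing, the inequality in \eqref{eq:wrong} implies
\begin{equation}\label{eq:gradlow}
\nm{\nabla J_\beta(\theta_{t_i})}\ge\tfrac12\,i\,10^{-i}.
\end{equation}

Let $F_\beta:=J_\beta$ and $\Delta_i:=10^{-i}$ in case (V). Let $F_\beta:=\nabla J_\beta$ and $\Delta_i:=i10^{-i}$ in case (G). Replacing $\varphi$ by $\varphi_{i-1}$ changes $F_\beta$ by at most $\frac32\Delta_i$ at every point. Hence $\nm{F_\beta-F_{\beta^{(i)}}}\le3\Delta_i$.

Suppose first that $1-2\delta\le2\gamma$. Take $F_{\beta,t}:=F_\beta$ and $\sigma_t:=(t+1)^\delta$, so that $\sum_{t<T}\sigma_t^{-2}\le T^\nu/\nu$. Lemma \ref{lem:signs} applies with
\[
t_i:=\big\lfloor\big(\nu\log i/(9\Delta_i^2)\big)^{1/\nu}\big\rfloor,\qquad I_i:=\log i.
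\]

Suppose next that $2\gamma<1-2\delta$. Take $\sigma_t:=1$, $t_0:=0$ and $t_i:=\lfloor\Delta_i^{-1/\gamma}\rfloor$. For $t_{i-1}\le t<t_i$, let $F_{\beta,t}$ be $F_\beta$ with $\varphi$ replaced by $\varphi_{i-1}$. The bias is at most $\frac32\Delta_i\le\frac32(t+1)^{-\gamma}$. Measurements before time $t_i$ do not depend on $\beta_i$, so Lemma \ref{lem:signs} applies with $I_i=0$.

In both situations, $\log t_i\asymp i$ and $r_{t_i}\asymp\Delta_i^2$, with constants depending only on $\gamma$ and $\delta$. The square of the right side of \eqref{eq:gradlow} thus has order $(\log t_i)^2r_{t_i}$ in case (V), and order $r_{t_i}$ in case (G). Almost every $\beta$ gives the required function.
\end{proof}

The last result of this section shows that tameness cannot be replaced by smoothness and convexity.

\begin{theorem}\label{thm:smooth}
Let the errors be independent standard Gaussians. For every algorithm for (V) or (G), there is a convex $C^\infty$ function $J$, with Lipschitz gradient, compact sublevel sets and a unique minimizer $\theta^*$, such that almost surely, for every $\lambda>0$,
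\[
\limsup_{t\to\infty}t^{1/2+\lambda}\,[J(\theta_t)-J^*]=\infty,\qquad\limsup_{t\to\infty}t^\lambda\nm{\theta_t-\theta^*}=\infty.
\]
\end{theorem}

\noindent\textbf{Remark.} By compactness, such a function satisfies (KL$'$).

\begin{proof}
Fix an even, convex, $1$-Lipschitz $C^\infty$ function $\chi$ such that $\chi=0$ on $[-1,1]$, $\chi(2)>0$, and $\chi''$ has compact support. Put
\[
w_i:=2\sum_{l\le i}\beta_l3^{-l},\qquad\varphi(s):=\sum_{i\ge1}2^{-i^2}3^{-i}\chi\big(3^i(s-w_i)\big),
\]
and define $J_\beta$ by \eqref{eq:Jbeta}. The function $\varphi$ is convex and coercive, and each of its derivatives is bounded. The limit $w_\infty$ satisfies $|w_\infty-w_i|\le3^{-i}$, so $\varphi(w_\infty)=0$. At any other point, the terms with large $i$ are positive. Hence the minimizer is unique.

Reversing $\beta_i$ shifts each $w_l$ with $l\ge i$ by at most $4/3$. This changes $\varphi$ and $\varphi'$ by at most $4\cdot2^{-i^2}$. So Lemma \ref{lem:signs} applies with $t_i:=4^{i^2}$ and $I_i:=16$. The inequality in \eqref{eq:wrong} implies $|\theta_{t_i,1}-w_i|\ge2\cdot3^{-i}$, and therefore
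\[
J_\beta(\theta_{t_i})-J^*\ge\chi(2)\,3^{-i}\,t_i^{-1/2},\qquad\nm{\theta_{t_i}-\theta^*}\ge3^{-i}.
\]
Finally, $3^{-i}t_i^\lambda\to\infty$ for every $\lambda>0$.
\end{proof}

\section{Optimal Rates for Stochastic Approximation}\label{sec:SA}

The rate theorem for SA in \cite{KV} assumes a unique zero of $f$ and a Lyapunov function that certifies global exponential stability of $\dot\theta=f(\theta)$. Theorem \ref{thm:extrap} does not require differentiability, so it can be applied to $\nm f$. Both assumptions then disappear.

\begin{theorem}\label{thm:SA}
Consider (R) under (N1) and (N2), and suppose that $f$ has a zero.
\begin{enumerate}
\item There is an algorithm, depending only on $d$, such that for every tame $f$, almost surely, $\theta_t$ converges to a zero $\theta^*$ and $\nm{\theta_t-\theta^*}^2=o(t^{-\lambda})$ for every $\lambda<\nu$.
\item There is an algorithm, depending only on $d$, such that for every real-analytic $f$ the same conclusion holds, and in addition $\nm{f(\theta_t)}^2=O(r_t)$ almost surely.
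\item No algorithm guarantees $\nm{f(\theta_t)}^2=o(r_t)$, even if $f$ is analytic and globally Lipschitz and $\dot\theta=f(\theta)$ is globally exponentially stable.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\ell:=\nm f$ is tame, and its minimizers are the zeros of $f$. Let $\hat\ell(x)$ be the norm of the vector of coarse estimates of the $d$ components of $f(x)$. By \eqref{eq:coarse}, its error is eventually at most $\Lambda_n\e_n$. Theorem \ref{thm:extrap} then gives \eqref{eq:pilot}, which proves Item 1.

For Item 2, add Steps 1--3 from the proof of Theorem \ref{thm:analytic}, as in case (G). In that case the algorithm does not use $\gamma$ or $\delta$, and the argument up to \eqref{eq:resid} does not use the fact that $f$ is a gradient.

Item 3 is case (G) of Theorem \ref{thm:lower}, with $f=-\nabla J$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For a fixed tame objective, neither spurious local minima nor degeneracy lowers the best almost sure exponent. That exponent is $\min\{1-2\delta,2\gamma\}$, and it is set by the noise alone. For analytic objectives the optimal order of the gap is known exactly, and the absence of gradients costs a factor of $(\log t)^2$. The value of (PL) lies elsewhere: it gives bounds that are uniform over a class, and it lets a simple recursion attain them.

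Several problems remain open. First, we have no explicit bound on the index $n_1$ in Theorem \ref{thm:extrap} in terms of accessible properties of $J$. Second, the nested search can be replaced by SGD when $J$ is convex and smooth, and it would be useful to do the same under (KL$'$). Third, for tame functions that are not analytic we have determined the exponent but not the lower-order factors. Finally, the extrapolation relies on Puiseux series, which are not available for functions definable with the unrestricted exponential. We do not know on which side of the divide between Theorems \ref{thm:tame} and \ref{thm:smooth} that class lies.

\end{document}
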